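# KELLAR: Winnow-Like Round Bounds for Parallel Learning of Conjunctive Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** HOUDINI and SORCAR can take a number of rounds linear in the number $n$ of candidate predicates, even if $r \ll n$ of them suffice to prove the program. We show that independent verifier calls, run in parallel, reduce this dependence exponentially. If a conjunction of at most $r$ predicates proves the program, our randomized algorithm KELLAR finds a conjunctive invariant, possibly a larger one, in $O(r^2\log n)$ rounds of $O(n\log n)$ queries. Between rounds it uses polynomial time and two batches of SAT calls that do not involve the program. If a query may contain $k\le n$ copies of the verification condition of one predicate, the bound becomes $O(r\log n/\log(1+k/r))$. Conversely, any learner that asks $n^a$ such queries per round needs $\Omega(r\log n/\log 2k)$ rounds when $8a+24\le r\le n^{1/20}$. The bounds match for $k\ge r^2$ and for constant $r$. Finally, for $\log n\le r\le n/2$, learners limited to candidate invariants and conjunctive preconditions need $\Omega(n/\log n)$ rounds, even with polynomially many queries in each.

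**Keywords:** Invariant synthesis · Horn-ICE learning · Attribute efficiency · Parallel query complexity

## 1 Introduction

A common way to automate deductive verification is to generate a large set $\mathcal P$ of $n$ candidate predicates and search for a conjunction of them that is inductive and implies the assertions. In the Horn-ICE framework [8,11], the search is carried out by a learner that never sees the program. It proposes candidates to a teacher, which answers with counterexamples.

HOUDINI [10] converges after at most $n$ counterexamples. SORCAR, due to Neider, Saha, Garg, and Madhusudan [14], aims at the predicates that matter for the assertions and converges after at most $2n$. Neither guarantee improves when the program has a short proof. By contrast, Winnow [12] learns a conjunction of $r$ out of $n$ attributes from labeled examples with $O(r\log n)$ mistakes. Neider et al. ask whether invariant synthesis admits a comparable bound on the number of rounds.

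**Rounds and Parallelism.** With one query per round the answer is negative for a simple reason: each counterexample may discard a single predicate (Proposition 1). That argument limits the total work, and does not show that the work must be done sequentially. HOUDINI has a second, sequential bottleneck, since dropping one predicate can invalidate another, in a cascade of length $n$. Testing all small conjunctions at once avoids the cascade but takes about $n^r$ queries.

We therefore ask whether a short proof can be exploited with a number of queries per round that is a *fixed* polynomial in $n$.

**The KELLAR Algorithm.** We show that it can. Our algorithm, named after another stage magician, samples a *pool* of small conjunctions that have not yet been refuted. For every predicate, it asks for a counterexample to that predicate which satisfies many of the pool members containing it. The precondition of such a query is a threshold of conjunctions.

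The analysis rests on a dichotomy (Theorem 1). Either the answers refute a fraction $\Omega(1/r)$ of the pool, or the queries without a counterexample certify that the conjunction of part of the pool is an invariant. Thus the learner never has to follow the cascade, nor to identify the small invariant. This yields $O(r^2\log n)$ rounds. Queries of *width* $k$, which ask for $k$ counterexamples to the same predicate at once, reduce the count further (Theorem 2).

**Lower Bounds.** Theorem 3 shows that the number of rounds is optimal for $k\ge r^2$ and for constant $r$, and within a factor $O(r)$ of optimal otherwise. It applies to budgets of $n^a$ queries and to $8a+24\le r\le n^{1/20}$. Theorem 4 shows that parallelism alone is insufficient: the queries used by HOUDINI and by Horn-ICE learners leave the number of rounds almost linear once $r\ge\log n$.

**Table 1.** Rounds needed when an invariant with at most $r$ predicates exists

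| Learner | Queries per round | Rounds |
|---|---|---|
| HOUDINI, SORCAR | $1$ | $O(n)$ |
| Any learner using candidate invariants and conjunctive preconditions, $\log n\le r\le n/2$ | $n^a$ | $\Omega(n/\log n)$ |
| KELLAR, width $1$ | $O(n\log n)$ | $O(r^2\log n)$ |
| KELLAR, width $r$ | $O(rn\log n)$ | $O(r\log n)$ |
| KELLAR, width $n$, $r\le\sqrt n$ | $O(n^2\log n)$ | $O(r)$ |
| Any learner of width $k\le n$, $8a+24\le r\le n^{1/20}$ | $n^a$ | $\Omega(r\log n/\log 2k)$ |

### Related Work

The closest work is that of Feldman, Immerman, Sagiv, and Shoham [9]. They introduce the Hoare-query model, which captures IC3 [3], and show that it can be exponentially stronger than inductiveness checks for CNF invariants. Vizel et al. [16] add such relative checks to ICE learning. For conjunctions over $\mathcal P$, both kinds of query have sequential complexity $\Theta(n)$, and our separation appears only in parallel. Our way of planting an invariant in a program is related to the maximal systems of [9].

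Betts et al. [2] accelerate HOUDINI experimentally by running refutation engines in parallel. Brânzei, Phillips, and Recker [4] prove that finding a fixed point of a monotone map on $\{0,1\}^n$ takes $\Theta(n)$ sequential queries. We know of no earlier invariant learner that achieves $\mathrm{poly}(r,\log n)$ rounds with a fixed polynomial query budget.

Several ingredients are borrowed. Shrinking the set of consistent hypotheses is the idea of the halving algorithm [12], and sampling that set with an NP oracle is due to Bshouty et al. [6]. Our sampler uses the isolation method of Valiant and Vazirani [15]. The pruning step adapts the folklore argument that passes from large average degree to large minimum degree. Revealing one hidden layer per round is a standard route to parallel lower bounds [1,7], and Bshouty [5] proves such bounds for exact concept learning.

## 2 Background

### 2.1 The Horn-ICE Learning Framework

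Fix a program with configurations $\mathcal C$ and a set $\mathcal P$ of $n\ge2$ predicates over $\mathcal C$. As in [14], we seek a single invariant and identify a set $X\subseteq\mathcal P$ with its conjunction. The verification conditions are Horn clauses. Their ground instances have the form $c_1\wedge\dots\wedge c_l\to c$ or $c_1\wedge\dots\wedge c_l\to\mathit{false}$, with $l\ge0$. By an *invariant* we mean a formula that satisfies all instances, and hence proves the program correct.

Let $\mathcal O=\mathcal P\cup\{\bot\}$ be the set of *obligations*. A *violation* of $o\in\mathcal O$ is a pair $(A,o)$ obtained from a ground instance as follows:

- $A$ is the set of predicates that hold in all premises, with $A=\mathcal P$ if $l=0$;
- $o$ is a predicate that fails in the conclusion, or $o=\bot$ if the conclusion is *false*.

A pair $(A,o)$ *refutes* $X$ if $X\subseteq A$ and $o\in X\cup\{\bot\}$. A conjunction is an invariant exactly when no violation refutes it.

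### 2.2 Parallel Queries

A *premise query of width $m$* consists of an obligation $o$ and a Boolean circuit $\varphi$ whose inputs are $m$ subsets of $\mathcal P$. The teacher returns violations $(A_1,o),\dots,(A_m,o)$, not necessarily distinct, that satisfy $\varphi(A_1,\dots,A_m)$. If there are no such violations, it answers *none*. It may choose among the correct answers adversarially.

For a loop, a query of width one checks the Hoare triple $\{\varphi\}\ \mathit{body}\ \{o\}$, along with the entry condition. HOUDINI's check of a single predicate is the case where $\varphi$ is a conjunction. A query of width $m$ is one satisfiability check on $m$ disjoint copies of the verification condition for $o$.

In a *round*, the learner submits a batch of queries and then receives all answers. A learner has *width* $k$ if its premise queries have width at most $k$.

## 3 The KELLAR Learning Algorithm

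Algorithm 1 takes a sparsity bound $r$ and a width $k$, both in $\{1,\dots,n\}$. Put

$$\kappa=\frac{k}{2(r+1)},\qquad \theta=\frac{\kappa}{1+\kappa},\qquad M=\left\lceil\frac{24k(n+1)^2}{\min\{\theta,1-\theta\}}\right\rceil .$$

The learner keeps a sample $\mathcal S$ of violations. Its *version space* $V(\mathcal S)$ consists of the sets of at most $r$ predicates that no member of $\mathcal S$ refutes.

A *pool* is a list $T_1,\dots,T_M$ of sets of at most $r$ predicates. Members are counted with multiplicity. Given a pool, we write $\mathrm{Ask}(o,\tau,m)$ for the following premise query:

> Are there $m$ violations of $o$ that together refute at least $m\tau$ members of the pool?

Its circuit is monotone and of polynomial size. For $I\subseteq\{1,\dots,M\}$, let $I(o)=\{i\in I\mid o\in T_i\cup\{\bot\}\}$.

**Algorithm 1.** The KELLAR learning algorithm

```
 1 Procedure Kellar-Round(T_1, ..., T_M):
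 2    submit Ask(o, τ, m) in parallel for all obligations o,
         all powers of two 1 ≤ τ ≤ 2M, and all 1 ≤ m ≤ k
 3    foreach obligation o do
 4       τ_o ← least τ such that Ask(o, τ, k) was answered "none"
 5       m_o ← largest m < k such that Ask(o, τ_o, m) returned
               violations, or 0 if there is no such m
 6       E_o ← the violations returned by Ask(o, τ_o, m_o), or ∅ if m_o = 0
 7       if τ_o > 1 then add to E_o those returned by Ask(o, τ_o/2, k)
 8    E ← union of all E_o
 9    I ← { i | no member of E refutes T_i }
10    while some o has 0 < |I(o)| < τ_o do  I ← I \ I(o)
11    if I ≠ ∅ then halt with the union of the T_i, i ∈ I
12    return E

13 Procedure Kellar-Iterative:
14    S ← ∅
15    while V(S) ≠ ∅ do
16       S ← S ∪ Kellar-Round(Sample-Pool(S))
17    halt with "no invariant has at most r predicates"
```

We analyze one round first, then the iteration, and finally the sampler.

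### 3.1 A Single Round

Line 4 is well defined because the largest threshold exceeds $M$. The following dichotomy holds for every pool, however it was chosen.

**Theorem 1 (Single round).** *For every pool and every teacher,* `Kellar-Round` *either halts with an invariant or returns a set $E$ of violations, at most $2k$ per obligation, that refutes at least $\theta M$ pool members.*

*Proof (of Theorem 1).* Let $I_0$ be the set computed in Line 9. We first claim that

$$\text{every violation of } o \text{ refutes fewer than } \tau_o \text{ members indexed by } I_0. \tag{1}$$

The $m_o$ violations of Line 6 refute at least $m_o\tau_o$ members, none of them indexed by $I_0$. Adding a violation that contradicts (1) would give a solution to $\mathrm{Ask}(o,\tau_o,m_o+1)$. That query was answered *none*, by Line 4 if $m_o+1=k$ and by Line 5 otherwise. This proves (1).

Suppose that $I\neq\emptyset$ after Line 10, and let $X=\bigcup_{i\in I}T_i$. Assume that a violation $(A,o)$ refutes $X$. Since $o\in X\cup\{\bot\}$, the set $I(o)$ is nonempty. The loop has terminated, so $|I(o)|\ge\tau_o$. For each $i\in I(o)$ we have $T_i\subseteq X\subseteq A$, so $(A,o)$ refutes $T_i$. This contradicts (1). Hence $X$ is an invariant.

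Suppose instead that the loop empties $I$. Each obligation $o$ is selected at most once and then removes at most $\tau_o-1$ indices. Therefore

$$|I_0|\le\sum_{o\in\mathcal O}(\tau_o-1).$$

Let $D_o$ be the number of pool members refuted by $E_o$. Line 7 ensures $D_o\ge k(\tau_o-1)/2$. A member $T_i$ can be refuted only through the at most $r+1$ obligations in $T_i\cup\{\bot\}$, so $\sum_oD_o\le(r+1)(M-|I_0|)$. Combining these inequalities gives

$$|I_0|\le\frac{2(r+1)}{k}\,(M-|I_0|).$$

Thus $|I_0|\le M/(1+\kappa)=(1-\theta)M$. Finally, $|E_o|\le 2k$ by construction. $\square$

### 3.2 The Iterative Algorithm

To turn progress on the pool into progress on the version space, we need nearly uniform samples. The following lemma is proved in Sect. 3.3.

**Lemma 1.** *Let $V=V(\mathcal S)$. In polynomial time and with two parallel batches of SAT calls,* `Sample-Pool` *detects whether $V$ is empty, and otherwise returns $M$ members of $V$. Outside a failure event of probability at most $2^{-M}$, and conditioned on an internal parameter, these are independent samples from a distribution $\mu$ with*

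$$\frac1{2|V|}\le\mu(T)\le\frac2{|V|}\qquad\text{for all }T\in V .$$

**Theorem 2 (Iterative KELLAR algorithm).** *Let $1\le r,k\le n$. For every program and every teacher, any output of* KELLAR *is correct. In particular, if an invariant with at most $r$ predicates exists, the output is a conjunctive invariant. With probability $1-2^{-\Omega(n^2)}$, the algorithm halts within*

$$1+\frac{16\,r\ln(n+1)}{\ln(1+\kappa)}=O\!\left(\frac{r\log n}{\log(1+k/r)}\right)$$

*rounds. Each round uses $O(kn\log n)$ premise queries of width at most $k$, two batches of propositional SAT calls, and polynomial time otherwise.*

*Proof (of Theorem 2).* An output in Line 11 is correct by Theorem 1. An invariant with at most $r$ predicates is never refuted, so it never leaves $V(\mathcal S)$. Hence an output in Line 17 is correct too. The resource bounds hold because $M$ is polynomial in $n$.

Fix the history before a round, and let $V$ and $\mu$ be as in Lemma 1. The teacher chooses its answers after seeing the pool, so we need an estimate that holds for all possible answers. Consider all sets $E\subseteq2^{\mathcal P}\times\mathcal O$ with at most $2k$ pairs per obligation. There are at most

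$$(2^n+1)^{2k(n+1)}\le2^{2k(n+1)^2}$$

of them. Let $B_E\subseteq V$ be the part of the version space that $E$ refutes. By the Chernoff bounds, a fixed $E$ refutes at least $\theta M$ pool members with probability

- at most $e^{-\theta M/6}$ if $\mu(B_E)\le\theta/2$;
- at most $e^{-(1-\theta)M/4}$ if $\mu(V\setminus B_E)\ge2(1-\theta)$.

Both quantities are at most $e^{-4k(n+1)^2}$. Take a union bound over $E$ and include the failure probability of the sampler. By Theorem 1, except with probability $2^{-(n+1)^2}$, a round that does not halt returns a set $E$ with

$$\mu(B_E)>\theta/2\qquad\text{and}\qquad\mu(V\setminus B_E)<2(1-\theta).$$

Since $\mu$ is within a factor two of uniform, the fraction of $V$ that survives is at most

$$\min\left\{1-\frac\theta4,\ \frac4{1+\kappa}\right\}\le(1+\kappa)^{-1/16}.$$

For $\kappa\ge15$, this inequality follows from the second term. For $\kappa\le15$, it follows from the first term and $4\theta\ge\ln(1+\kappa)$. Indeed, $4\theta\ge\kappa$ when $\kappa\le3$, and $4\theta\ge3>\ln16$ when $\kappa\ge3$.

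Initially $|V|\le(n+1)^r$, and a round starts only if $|V|\ge1$. This gives the stated number of rounds. A union bound over these polynomially many rounds completes the proof. $\square$

The learner need not know $r$. It can run copies for $r=1,2,4,\dots,n$ side by side, which multiplies the number of queries by $O(\log n)$. Running HOUDINI alongside also retains HOUDINI's guarantee on programs that have no small invariant.

### 3.3 Computing the Pool

We encode a set $T$ by Boolean variables $x_p$ for $p\in\mathcal P$. A violation $(A,o)$ contributes the clause $\neg x_o\vee\bigvee_{p\notin A}x_p$, where $x_\bot$ is read as *true*. Together with a cardinality constraint, these clauses describe $V$. The program does not occur in this formula.

*Proof (of Lemma 1).* For $0\le\ell\le n+3$, put $z=|V|2^{-\ell}$. A *trial* at level $\ell$ picks a uniformly random affine map $f\colon\mathbb F_2^n\to\mathbb F_2^\ell$ and considers the cell $V\cap f^{-1}(0)$. One SAT call asks for an element of the cell, and a second asks for a different element. The trial *isolates* $T$ if the cell is $\{T\}$. Level $0$ decides whether $V$ is empty. Assume from now on that it is not.

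The values of $f$ are pairwise independent. By the first and second moment bounds, the cell is nonempty with probability between $z/(1+z)$ and $z$. By a union bound, a given $T\in V$ is isolated with probability between $2^{-\ell}(1-z)$ and $2^{-\ell}$.

Run two groups of $K$ independent trials at every level, all in parallel. Select the least level at which at most a quarter of the cells in the first group are nonempty. A cell is nonempty with probability at least $1/3$ if $z>1/2$, and at most $1/5$ if $z\le1/5$. By Hoeffding's inequality, the selected level satisfies $1/10<z\le1/2$, except with probability $(n+4)e^{-K/200}$.

At such a level, each trial of the second group isolates an element with probability at least $z(1-z)\ge9/100$. Return the first $M$ isolated elements. Conditioned on the level and on which trials succeed, they are independent, and each equals a given $T$ with probability between $(1-z)/|V|$ and $1/((1-z)|V|)$.

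If $K$ is a sufficiently large constant multiple of $M$, the total failure probability is at most $2^{-M}$. When no level is selected or too few trials succeed, return arbitrary members of $V$. $\square$

## 4 Lower Bounds

In this section, configurations are subsets of $[n]=\{1,\dots,n\}$, and predicate $i$ holds in $c$ if $i\in c$. The initial configuration is $[n]$, and the only bad one is $\emptyset$. The learner knows this, so the only unknown is the transition relation $\Delta$.

We give the learner unlimited computation and let it output an invariant of any shape. The teacher returns entire transitions. Besides premise queries, we admit two further kinds:

- A *Hoare query* $(\alpha,\beta)$, for arbitrary sets of configurations, asks for a transition $(c,c')$ with $c\in\alpha$ and $c'\notin\beta$.
- A *candidate query* $H$ is the usual Horn-ICE query. If $[n]\notin H$ or $\emptyset\in H$, our teachers return the corresponding positive or negative example. Otherwise it is the Hoare query $(H,H)$.

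A randomized learner *handles sparsity $r$ in $R$ rounds* if it outputs an invariant within $R$ rounds with probability at least $1/2$, for every teacher and every program that has an invariant with at most $r$ predicates.

### 4.1 Planting an Invariant

A transition $(c,c')$ *refutes* $T$ if $T\subseteq c$ and $T\not\subseteq c'$. The *checked run* of a learner is its run followed by one more round, in which its output is submitted as a candidate query.

**Lemma 2.** *Consider a distribution over triples consisting of an unsafe relation $\Delta$, a teacher for $\Delta$, and a nonempty set $T$ of at most $r$ predicates. Suppose that for every deterministic $R$-round learner with given query resources, with probability greater than $1/2$, no transition returned in its checked run refutes $T$. Then no randomized learner with these resources handles sparsity $r$ in $R$ rounds.*

*Proof.* Obtain $\Delta_T$ from $\Delta$ by deleting all transitions that refute $T$. Then $T$ is an invariant of $\Delta_T$. Let the teacher for $\Delta_T$ copy the answer of the teacher for $\Delta$ whenever that answer contains no deleted transition. The answer *none* remains correct, since $\Delta_T\subseteq\Delta$.

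In the event of the lemma, the two checked runs coincide. The final check produces a counterexample because $\Delta$ is unsafe. Hence the output is not an invariant of $\Delta_T$. Averaging over the learner's coins gives a program and a teacher on which it succeeds with probability less than $1/2$. $\square$

As a first consequence, few rounds require many queries per round.

**Proposition 1.** *A learner of width $k$ that handles sparsity $1$ in $R$ rounds of $Q$ queries satisfies $kQR+1\ge n/2$.*

*Proof.* Let $\Delta=\{([i],[i-1])\mid i\in[n]\}$, and let $T$ be a uniformly random singleton. Each transition refutes exactly one singleton, and the checked run returns at most $kQR+1$ transitions. Apply Lemma 2. $\square$

For width one and constant $r$, the total number of queries asked by KELLAR is therefore optimal up to a factor $O(\log^2n)$.

### 4.2 Arbitrary Queries

**Theorem 3 (General lower bound).** *Fix an integer $a\ge1$. Let $n$ be sufficiently large, $8a+24\le r\le n^{1/20}$, and $1\le k\le n$. Consider a learner that asks at most $n^a$ queries per round, each a Hoare query, a candidate query, or a premise query of width at most $k$. To handle sparsity $r$, it needs $\Omega(r\log n/\log2k)$ rounds. The implied constant depends only on $a$.*

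The hard program contains a chain of shrinking configurations. Each link is hidden among decoys with the same distribution. Whenever a query could reach further down the chain, a slightly altered decoy will answer it as well.

Set

$$h=4(a+3),\quad g=\left\lfloor\frac r{2h}\right\rfloor,\quad\rho=(2k)^{-1/g},\quad L=\left\lfloor\frac{g\ln n}{800\ln2k}\right\rfloor,\quad d=\lceil\sqrt n\ln n\rceil .$$

We show that at least $L$ rounds are needed. Since Proposition 1 excludes zero rounds, this suffices, and we may assume $L\ge1$.

Let $U_0=[n]$. For $t=1,\dots,L$, draw $U_t,W_{t,1},\dots,W_{t,k}$ independently, each by keeping every element of $U_{t-1}$ with probability $\rho$. We call these the sets of *stage* $t$. A *cover* is a subset of $U_L$ that has an element outside $W_{t,j}$ for each of the $kL$ pairs $(t,j)$. The planted invariant will be a union of covers.

**Lemma 3.** *With probability $1-o(1)$, there are at least $n^{0.85}/3$ pairwise disjoint covers of size $2g$.*

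*Proof.* The memberships of different predicates are independent. A predicate lies in $U_L$ with probability $\rho^L\ge n^{-1/800}$. Given that it does, it covers each pair $(t,j)$, meaning that it lies outside $W_{t,j}$, independently with probability

$$1-\rho\ge1-2^{-1/g}\ge\varepsilon:=\frac1{2g}.$$

We scan the predicates in order and build one cover at a time, in $2g$ steps. Each step accepts the next predicate that lies in $U_L$ and meets the requirement of that step. We bound the probability that a member of $U_L$ meets it.

*The first $g$ steps.* If $u$ pairs are uncovered, we require that at most $(1+1/g)\rho u$ remain so. By Markov's inequality, this has probability at least $1/(g+1)\ge\varepsilon$. After $g$ steps, at most $e\rho^gkL\le2L$ pairs are uncovered.

*The last $g$ steps.* Put $u_s=\lfloor2Ls^2/g^2\rfloor$, so that $u_g=2L$ and $u_0=0$. For $s=g,\dots,1$, we require the number of uncovered pairs to go from at most $u_s$ to at most $u_{s-1}$. Let $x=u_s-u_{s-1}$. If $x=0$, the requirement always holds. Otherwise it has probability at least

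$$\Pr[\mathrm{Bin}(u_s,\varepsilon)=x]\ge\left(\frac{u_s\varepsilon}{x}\right)^{x}(1-\varepsilon)^{2L}\ge\left(\frac{u_s\varepsilon}{x}\right)^{x}e^{-2L/g}.$$

For $x=1$, the first factor is at least $\varepsilon$. For $x\ge2$, put $y=2Ls^2/g^2$. From $x\le2y/s+1$ we obtain $x\le4y/s$, and we also have $u_s\ge y/2$. Hence the first factor is at least

$$\left(\frac s{16g}\right)^{4y/s}=\exp\left(-\frac{8L}g\cdot\frac sg\ln\frac{16g}s\right)\ge e^{-24L/g},$$

because $z\ln(16/z)\le\ln16<3$ for $0<z\le1$.

Whatever happened earlier in the scan, the next predicate is thus accepted with probability at least

$$\frac{\rho^Le^{-26L/g}}{2g}\ge \frac{n^{-39/800}}{2g}\ge n^{-1/10}.$$

With probability $1-o(1)$, at least $n^{0.9}/2$ predicates are accepted. Every $2g\le n^{1/20}$ consecutive acceptances complete a cover. $\square$

We also need a standard consequence of McDiarmid's inequality [13]. That inequality concerns a function of at most $n$ independent bits which changes by at most $1$ when one bit changes. It bounds the probability of each one-sided deviation by $z$ from the mean by $e^{-2z^2/n}$.

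Let $U$ and $W$ be independent random subsets of $[n]$ with the same product distribution. Then, for every family $\mathcal A$ of sets,

$$\Pr[\,U\in\mathcal A\text{ and }\mathrm{dist}(W,\mathcal A)>d\,]\le e^{-d^2/n}, \tag{2}$$

where dist is Hamming distance. To see this, let $m$ be the mean distance to a nonempty $\mathcal A$. If $m\ge d$, the first event has probability at most $e^{-2d^2/n}$. Otherwise the two probabilities have product at most $e^{-2(m^2+(d-m)^2)/n}\le e^{-d^2/n}$.

*Proof (of Theorem 3).* Let $\mathrm{Out}(W,z)$ be the set of all transitions $(c,c')$ with $|c\setminus W|\le z$. Put $d_t=(L-t+1)d$ and $\Delta_0=\emptyset$, and define

$$\Delta_t=\Delta_{t-1}\cup\{(U_{t-1},U_t)\}\cup\bigcup_{j=1}^k\mathrm{Out}(W_{t,j},d_t),\qquad\Delta=\Delta_L\cup\{(U_L,\emptyset)\}.$$

The relation $\Delta$ is unsafe. All sets of stages after $t$ are contained in $U_t$, so

$$\Delta\setminus\Delta_t\subseteq\mathrm{Out}(U_t,d_{t+1}). \tag{3}$$

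In round $t$, the teacher returns the first counterexample, in a fixed order, whose transitions all lie in $\Delta_t$. It uses the rest of $\Delta$ only if there is no such counterexample.

Fix a deterministic learner whose checked run has at most $L$ rounds. Its *ideal run* is the run in which round $t$ is answered as if the program were $\Delta_t$. In the ideal run, the queries of round $t$ are determined by the stages before $t$.

*The actual run equals the ideal run with probability $1-o(1)$.* It suffices to show that every ideal query of round $t$ with a counterexample in $\Delta$ has one in $\Delta_t$. Condition on the stages before $t$, and fix a query $q$ of that round. For $j\in[k]$, let

$$K_{j,0}=\Delta_{t-1}\cup\bigcup_{j'\ne j}\mathrm{Out}(W_{t,j'},d_t),\qquad K_{j,1}=K_{j,0}\cup\{(U_{t-1},\emptyset)\}.$$

For $b\in\{0,1\}$, let $\mathcal A_{j,b}$ be the family of sets $U\subseteq U_{t-1}$ such that $q$ has a counterexample in $K_{j,b}\cup\mathrm{Out}(U,d_{t+1})$. This family is independent of $(U_t,W_{t,j})$.

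If $U$ is within distance $d$ of $W_{t,j}$, then $\mathrm{Out}(U,d_{t+1})\subseteq\mathrm{Out}(W_{t,j},d_t)$. So by (2), except with probability $2ke^{-d^2/n}$, the following holds for all $j$ and $b$:

$$U_t\in\mathcal A_{j,b}\ \Longrightarrow\ q\text{ has a counterexample in }K_{j,b}\cup\mathrm{Out}(W_{t,j},d_t). \tag{4}$$

Now suppose that $q$ has a counterexample in $\Delta$ that uses a transition outside $\Delta_t$. It has at most $k-1$ other transitions, so one of the $k$ decoys of stage $t$ is not needed for them. By (3), for some $j$ the counterexample lies in

$$K_{j,0}\cup\mathrm{Out}(U_t,d_{t+1})\cup\{(U_{t-1},U_t)\}.$$

There are two cases.

1. It does not use $(U_{t-1},U_t)$. Then $U_t\in\mathcal A_{j,0}$, and (4) gives a counterexample in $\Delta_t$.
2. It uses $(U_{t-1},U_t)$. Then it has at least two transitions, so $q$ is a premise query, and its obligation is a predicate outside $U_t$. For this query, $(U_{t-1},U_t)$ and $(U_{t-1},\emptyset)$ yield the same violation. Hence $U_t\in\mathcal A_{j,1}$. Applying (4) and exchanging the two transitions back gives a counterexample in $\Delta_t$.

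Since $e^{-d^2/n}\le n^{-\ln n}$, a union bound over the at most $Ln^a$ queries proves the claim.

*The planted invariant survives.* Fix disjoint covers as in Lemma 3, and let $T$ be the union of $h$ of them, chosen independently and uniformly. If the covers do not exist, let $T$ be any singleton. Then $1\le|T|\le2gh\le r$.

The ideal run does not depend on this last random choice. It returns at most $kLn^a\le n^{a+2}$ transitions, all in $\Delta_L$. The transitions $(U_{t-1},U_t)$ do not refute $T$, because $T\subseteq U_L$.

A transition $(c,c')\in\mathrm{Out}(W_{t,j},d_t)$ can refute $T$ only if $T\subseteq c$. In that case each chosen cover meets $c\setminus W_{t,j}$, a set of at most $Ld\le n^{0.55}\ln^2n$ elements. As the covers are disjoint, this has probability at most

$$(3n^{-0.3}\ln^2n)^h\le n^{-h/4}=n^{-a-3}.$$

Hence, with probability $1-o(1)$, no returned transition refutes $T$. Lemma 2 excludes learners with fewer than $L$ rounds. $\square$

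KELLAR asks at most $n^3$ queries per round for large $n$. Theorems 2 and 3 therefore give the following.

**Corollary 1.** *Fix an integer $a\ge3$, allow $n^a$ queries per round, and let $8a+24\le r\le n^{1/20}$. For width $k$ with $r^2\le k\le n$, the optimal number of rounds is $\Theta(r\log n/\log k)$. For width one and constant $r$, it is $\Theta(\log n)$.*

### 4.3 Candidate Invariants and Conjunctive Preconditions

Call a query *standard* if it is a candidate query of any shape, or a Hoare query whose precondition is a conjunction over $\mathcal P$. This covers every portfolio of Horn-ICE learners that share counterexamples. It also covers variants of HOUDINI and SORCAR that check predicates separately.

**Theorem 4 (Standard queries).** *Let $1\le r\le n/2$, $Q\ge1$, and $N=5nQ$. A learner that handles sparsity $r$ with $Q$ standard queries per round needs at least*

$$\frac{n}{6N^{1/r}\ln N}-1$$

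*rounds. For $Q$ polynomial in $n$ and $r\ge\log n$, this is $\Omega(n/\log n)$.*

*Proof (of Theorem 4).* Put

$$\sigma=\tfrac n2N^{-1/r},\qquad b=\lceil2N^{1/r}\ln N\rceil\le3N^{1/r}\ln N,\qquad L=\lfloor n/(2b)\rfloor .$$

Call a set *small* if it has at most $\sigma$ elements, and *large* otherwise. Order $[n]$ by a uniformly random permutation $\pi$, and let $\min_\pi c$ be the first element of $c$. Define

$$\Delta=\{(c,c')\mid c\text{ is small, or }c'\supseteq c\setminus\{\min\nolimits_\pi c\}\}.$$

Repeatedly removing the first element leads from $[n]$ to $\emptyset$, so $\Delta$ is unsafe. Let $T$ be a uniformly random $r$-subset of the last $\lceil n/2\rceil$ elements.

The teacher answers a Hoare query with conjunction $X$ and postcondition $\beta$ by a transition from the configuration $X$ itself. It uses a fixed order on configurations that does not depend on $\pi$.

- If $X$ is small, it returns $(X,c')$ for the first $c'\notin\beta$.
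- If $X$ is large, it returns $(X,c')$ for the first $c'\notin\beta$ that contains $X\setminus\{\min_\pi X\}$.

If there is no such $c'$, it answers *none*. This is correct in the second case because every successor of a superset of $X$ contains $X\setminus\{\min_\pi X\}$.

For a candidate $H$ with $[n]\in H$ and $\emptyset\notin H$, the teacher takes the first inclusion-minimal $X\in H$ and answers as above with $\beta=H$. A counterexample is always found, since $X$ is nonempty and none of its proper subsets lies in $H$. Thus the answers depend on $\pi$ only through the first elements of large sets.

Fix a deterministic learner whose checked run has at most $L$ rounds. Call round $t$ *regular* if each of its large sets $X$ meets the first $tb$ positions of $\pi$. If all earlier rounds are regular, the queries of round $t$ are determined by the first $(t-1)b$ positions. A large set that avoids those positions also avoids the next $b$ with probability at most $e^{-\sigma b/n}\le1/N$. So all rounds are regular, except with probability $LQ/N\le1/10$.

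If all rounds are regular, then $\min_\pi X\notin T$ for every large set $X$ in the run, because $Lb\le n/2$. The transition returned for $X$ then does not refute $T$.

The transition returned for a small set $X$ can refute $T$ only if $T\subseteq X$. Given $\pi$, the run is independent of $T$, so this has probability at most $(2\sigma/n)^r=1/N$. Small sets therefore contribute at most another $1/10$.

With probability at least $4/5$, no returned transition refutes $T$. By Lemma 2, at least $L$ rounds are needed. $\square$

## 5 Conclusion

A program with an invariant of $r$ predicates can be verified in $O(r^2\log n)$ parallel rounds, with nearly linearly many queries in each. With queries of width $r$, the number of rounds equals Winnow's bound $O(r\log n)$. The speedup needs both large batches and preconditions beyond conjunctions, and submitting more candidate invariants cannot replace them.

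The results have three limitations. First, at width one a factor $r$ separates the upper bound from the lower bound $\Omega(r\log n)$, and we do not know which is correct. Second, KELLAR calls a SAT solver on its sample. Whether a polynomial-time learner without such calls can achieve similar bounds remains open. Third, the invariant it returns need not be small. We have not implemented the algorithm, and it remains to be seen whether pools much smaller than the worst-case size $M$ suffice in practice.
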